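# Forgetting Requires Rereading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient ascent often leaves an unlearned model far from the retrained one. Does a better method of similar cost exist? We answer this question exactly for high-dimensional, nearly Gaussian data. The unlearner may preprocess the training set arbitrarily and compute without limit, but it has bounded memory and rereads samples in an order fixed before the request. We show that the effect of a deletion splits into orthogonal pieces, indexed by chains of training samples. The smallest achievable error is the total weight of the chains that are not subsequences of the reading order, and a simple algorithm attains it. The result covers logistic regression and smooth deep networks of fixed width, and it uses no gradient oracle or hardness assumption. For logistic regression, one correctly scaled ascent step is the best forget-only method, yet it leaves an explicit constant fraction of the gap. For a nondegenerate network trained for $T$ full-batch epochs, matching the retrained weights takes $T-1$ shuffled epochs.

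## 1 Introduction

A model $w^{\mathcal D}$ has been trained on a dataset $\mathcal D$, and a forget set $\mathcal F$ must be removed. The target is the *oracle* $w^{\mathcal R}$, trained on the retain set $\mathcal R=\mathcal D\setminus\mathcal F$. Unlearning aims to reach it at a small fraction of the cost of retraining.

Mavrothalassitis et al. [1] showed that correlations between $\mathcal F$ and $\mathcal R$ can drive descent-ascent methods away from the oracle. They left three questions open: whether more elaborate methods escape the problem, which correlations do the damage, and what happens in multi-layer networks.

The first question calls for a lower bound against all methods. An unlearner knows the loss and sees raw samples. It may also have saved checkpoints, sketches or preconditioners during training. A bound for gradient queries does not rule out such methods, so we restrict only memory and access to the data.

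We make the following contributions:

1. We determine the optimal unlearning error, with its exact constant, for every reading order of linear length and under arbitrary preprocessing (Theorem 1).
2. We give an algorithm that attains this error with $O(d\log d)$ bits in dimension $d$.
3. For logistic regression, we identify one correlation parameter $\rho$ that determines the limit of forget-only methods and the value of each epoch (Corollary 1).
4. For deep networks, we show that preprocessing saves at most one epoch of retraining if the error is to vanish (Corollary 2).

**Notation:** The samples are $(x_i,y_i)$ for $i\in[n]$, and $X\in\mathbb R^{n\times d}$ has rows $x_i$. Limits are taken as $d\to\infty$, with $n/d$ bounded above and below. A matrix is *standard* if its entries are independent $N(0,1/d)$, and $\gamma$ denotes this law in any shape. The norm $\|\cdot\|$ is the Euclidean or operator norm, and weight matrices are treated as vectors. We write $o_P(1)$ for a term tending to zero in probability. A $k\times k$ matrix $G$ acts on $\mathbb R^k\otimes\mathbb R^d$ as $G\otimes I$.

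## 2 Related Work

**Limits of unlearning:** Van Waerebeke et al. [2] bound the cost of stochastic first-order unlearning on worst-case losses. Radić et al. [3] and Cheng et al. [4] construct datasets on which the trained model, even with local curvature in [4], does not determine the oracle. Xie et al. [5] give minimax rates when a retain subsample is available. On the positive side, ascent succeeds on nearly orthogonal data [6], and Newton steps succeed in high dimensions [7]. None of these works determines what an arbitrary bounded-memory method gains by rereading typical data. The survey [8] lists the fundamental limits of unlearning as largely open.

**Limits of optimization:** Sharp results are known for matrix-vector queries [9] and for first-order methods on random data [10]. Memory lower bounds are known for one-pass regression [11, 12]. These models allow no preprocessing of the dataset.

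**Techniques:** Our lower bound adapts pointer chasing [13] and the segmentation of oblivious branching programs [14]. It removes the effect of preprocessing by running many requests at once, as in [15]. The expansion in alternating words comes from free probability [16] and is related to walk-sums [17]. Equation (1) is the response equation of dynamical mean-field theory [18], and our algorithm uses the Onsager correction of approximate message passing [19].

## 3 Unlearning with Bounded Memory

**Assumption 1 (Training).** The model is of one of the following two kinds, whose parameters do not depend on $d$.

*Linear model.* The weights $w^{\mathcal D}$ minimize $\sum_{i\in\mathcal D}\ell(\langle w,x_i\rangle,y_i)+\frac\lambda2\|w\|^2$ with $\lambda>0$. The loss is convex in its first argument and has bounded derivatives of orders one to three. Logistic regression is the main example.

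*Network.* The loss of sample $i$ is $\ell_i=\ell(W^\top x_i,\beta,y_i)$. Here $W\in\mathbb R^{d\times r}$ is the first layer, and $\beta$, of fixed dimension, collects all later layers. Training makes $T$ steps on mini-batches $\mathcal B_t\subseteq[n]$:
$$W_{t+1}=W_t-\eta\sum_{i\in\mathcal B_t}x_i(\nabla_z\ell_i)^\top,\qquad \beta_{t+1}=\beta_t-\frac\eta d\sum_{i\in\mathcal B_t}\nabla_\beta\ell_i .$$
We set $w^{\mathcal D}=W_T$. On bounded sets of $\beta$, the derivatives of $\ell(z,\beta,y)$ of orders one to three are bounded uniformly in $z$ and $y$. This includes tanh networks of any fixed depth with logistic loss. The mini-batches and the initialization are independent of the data, with $\beta_0$ bounded and $\|W_0\|_F\le d$.

In both cases, $w^{\mathcal R}$ is obtained by omitting $\mathcal F$ from the sums.

**The unlearner:** The request $\mathcal F$ is drawn uniformly from a list of $N$ disjoint sets of size $m$. The list may depend on the data in any way. A uniformly random forget set corresponds to a random list with $N=\lfloor n/m\rfloor$. The unlearner has free random coins and works in two phases.

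1. Before the request, it sees the data, the list and the training run. It saves an arbitrary *record* of $S$ bits, such as a finite-precision copy of the weights. The record and the coins determine a *schedule* $\sigma$, a sequence of $O(n)$ sample indices.
2. After the request, it reads samples in the order $\sigma$, keeping $M$ bits of working memory after each read. It always has free access to the record, the coins and the forget samples. It then outputs $\hat w$.

Computation is unrestricted. The error is
$$\mathcal E=\|\hat w-w^{\mathcal R}\|^2/m .$$
For a linear model, this is proportional to the mean squared difference from the oracle's margin on an isotropic test point. Schedules include full passes, random reshuffling, retain subsets and importance sampling. A *forget-only* method has the empty schedule.

**Assumption 2 (Memory).** We have $d\log d\le S=o(Nd)$ and $S\,(M+md)=o(d^3)$.

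For a single random deletion, either of $S$ and $M$ may be $d^2/\operatorname{polylog}d$ when the other is $d\operatorname{polylog}d$. Both extremes are tight up to logarithms, because $O(d^2\log d)$ bits hold the whole dataset.

**Assumption 3 (Data).** We have $\mathrm{KL}(\mathrm{Law}(X)\,\|\,\gamma)\le S$, and $\|X\|$ is at most a constant with probability tending to one. Each label takes $O(\log d)$ bits and may depend on $X$ arbitrarily.

The samples need not be independent. For example, $X$ may be a standard matrix plus any independent matrix of bounded rank and norm. This covers Gaussian mixtures, and latent factors shared by forget and retain samples.

We can now state our question.

*(I) Given a schedule, how close to the oracle can any unlearner get?*

## 4 The Optimal Error Is the Weight of the Missed Chains

### 4.1 Main Result: An Exact Formula

Removing a sample changes the pull of another sample $i_1$ on the model. That changes the pull of a further sample $i_2$, and so on. To weigh such chains, we extract $k\times k$ matrices $\Lambda,C_i$, vectors $g_i\in\mathbb R^k$ and a readout $P$ from the training run.

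- **Linear model.** Let $k=1$, $\Lambda=\lambda$ and $P=1$. Let $g_i$ and $C_i$ be the first and second derivatives of the loss at $\langle w^{\mathcal D},x_i\rangle$.
- **Network.** Let $k=rT$, with $T$ blocks of size $r$. Let $g_{i,t}$ and $C_{i,t}$ be $\nabla_z\ell_i$ and $\nabla_z^2\ell_i$ at step $t$, or zero if $i\notin\mathcal B_t$. Block $t+1$ of $g_i$ is $\eta g_{i,t}$. The only nonzero blocks of $C_i$ are $\eta C_{i,t}$ in positions $(t+1,t)$. The matrix $\Lambda$ has blocks $I$ on the diagonal and $-I$ just below it. The map $P$ selects block $T$.

Define $G$ and $A_i$ by
$$A_i=(I+C_iG)^{-1}C_i,\qquad G=\Big(\Lambda+\frac1d\sum_{i}A_i\Big)^{-1}.\tag{1}$$
There is a unique positive solution for linear models, and a unique block lower triangular solution for networks (App. B).

A *chain* is a sequence $\mathbf i=(i_1,\dots,i_\nu)\in[n]^\nu$ with $\nu\ge0$. Its weight is
$$\psi(\mathbf i)=\frac1{m\,d^{\nu}}\sum_{i_0\in\mathcal F}\big\|P\,GA_{i_\nu}\cdots GA_{i_1}\,Gg_{i_0}\big\|^2 .$$
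A chain is *missed* if it is not a subsequence of $\sigma$; subsequences need not be contiguous. Let $\Psi(\sigma)$ be the total weight of the missed chains, and let $\Psi_{\rm all}$ be the total weight of all chains.

**Theorem 1 (Optimal Unlearning).** *Under Assumptions 1–3, the following hold.*

*(a) Doing nothing has error $\Psi_{\rm all}+o_P(1)$.*

*(b) Every unlearner with schedule $\sigma$ has error $\mathcal E\ge\Psi(\sigma)-o_P(1)$.*

*(c) For every schedule and every fixed $\varepsilon>0$, some unlearner following that schedule has $\mathcal E\le\Psi(\sigma)+\varepsilon$ with probability tending to one. Apart from the schedule, it needs $O(d\log d)$ bits of record and working memory. It uses $O(d)$ arithmetic operations per read.*

### 4.2 Proof Outline: Words, Segments and the Algorithm

**Batching:** By Assumption 2, we can choose an integer $J$ with
$$S=o(Jd),\qquad JM=o(d^2),\qquad Jm=o(d),\qquad J=o(N).\tag{2}$$
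Cut the list of requests into batches of $J$, ignoring the $o(N)$ left over. Write $\mathcal F_1,\dots,\mathcal F_J$ for the batch containing the request, and $\mathcal F^*$ for its union. Then $\mathcal F=\mathcal F_j$ for a uniform index $j$.

Round the entries of $w^{\mathcal D}$, $g_i$ and $C_i$ to multiples of $1/d$. Set $C_i=0$ on $\mathcal F^*$ and solve (1) again. This changes the chain weights by $o(1)$ in total (App. B). The rest of this section and its proofs use the modified values.

**Groups:** Fix a large constant $K$. Cut $\sigma$ into $K$ consecutive *segments* and $[n]$ into $K$ intervals, each as evenly as possible. Two indices outside $\mathcal F^*$ belong to the same *group* if they lie in the same interval and are visited by the same segments. This gives $K2^K$ groups $I_a$, some possibly empty. Each label $a$ specifies an interval and a set of segments.

**Words:** A *word* is a sequence $\omega=(a_1,\dots,a_\nu)$ of group labels. Its weight $\psi(\omega)$ is the total weight of the chains in $I_{a_1}\times\dots\times I_{a_\nu}$. We call a word

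- *alternating* if adjacent letters differ;
- *separated* if its letters are distinct and no segment visits two of them;
- *reachable* if there are segments $s_1<\dots<s_\nu$ such that $s_l$ visits $a_l$.

A chain with a separated word is missed exactly when that word is not reachable.

Set
$$b=\frac1{\sqrt m}\sum_{i\in\mathcal F}g_i\otimes x_i,\qquad H=\Lambda\otimes I+\sum_iC_i\otimes x_ix_i^\top,\qquad v_*=H^{-1}b,$$
$$Q_a=\sum_{i\in I_a}A_i\otimes\Big(x_ix_i^\top-\frac Id\Big),\qquad v_\emptyset=Gb,\qquad v_{\omega a}=-GQ_av_\omega .$$

The following four lemmas are proved in Apps. C–F.

**Lemma 1 (Linear Response).** *We have $\|(w^{\mathcal R}-w^{\mathcal D})/\sqrt m-Pv_*\|=o_P(1)$.*

**Lemma 2 (Orthogonality).** *For fixed alternating words, $\langle Pv_\omega,Pv_{\omega'}\rangle=\mathbf 1_{\omega=\omega'}\,\psi(\omega)+o_P(1)$. This also holds with $P$ replaced by $I$, both here and in the definition of $\psi$.*

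**Lemma 3 (Expansion).** *For each large $K$ there is $q\ge K$ such that the sum $f$ of $v_\omega$ over alternating words of length at most $q$ satisfies $\|v_*-f\|\le O(K^{-1/2})+o_P(1)$.*

**Lemma 4 (Hidden Words).** *Let $\omega$ be separated and not reachable. For every unlearner, the update $u=(\hat w-w^{\mathcal D})/\sqrt m$ satisfies $|\langle u,Pv_\omega\rangle|\le\|u\|\cdot o_P(1)$.*

Lemma 4 is the main step. It says that neither memory nor preprocessing compensates for reading a chain in the wrong order.

**The algorithm:** Start with $v=Gb$, and with $o_a=0$ for every group. In each segment, do the following.

1. For every visited group $a$, accumulate $\xi_a=-GQ_a(v-o_a)$, adding the term of each sample at its first read in the segment.
2. At the end of the segment, set $o_a\leftarrow v+\xi_a$ for these groups. Then set $v\leftarrow v+\sum_a\xi_a$.

Output $\hat w=w^{\mathcal D}+\sqrt m\,Pv$. App. G shows that this sums exactly the reachable alternating words, and completes the proof of Theorem 1.

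## 5 What Ascent and Rereading Can Achieve

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Call a schedule *shuffled* if it is independent of the data, the list and the training run, and its law is invariant under relabelling the samples. Both corollaries are proved in App. H.

### 5.1 Logistic Regression: One Ascent Step Is the Best Forget-Only Method

Define
$$h_i=\frac{GC_i}{1+GC_i},\qquad\rho=\frac1d\sum_ih_i^2 .$$
The number $h_i$ plays the role of the leverage of sample $i$. The *remaining fraction* of an unlearner is $\|\hat w-w^{\mathcal R}\|^2/\|w^{\mathcal D}-w^{\mathcal R}\|^2$.

**Corollary 1.** *Consider logistic regression with a uniformly random forget set, under Assumptions 2 and 3. With probability tending to one, $\rho$ is bounded away from $0$ and $1$. The following hold up to $o_P(1)$, where "optimal" is meant as in Theorem 1(b) and (c).*

*(a) Every forget-only method leaves a fraction at least $\rho$. The ascent step $\hat w=w^{\mathcal D}+\eta\sum_{i\in\mathcal F}g_ix_i$ leaves*
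$$\rho+(1-\rho)(\eta/G-1)^2 .$$

*(b) With $p$ passes in one uniformly random order, the optimal fraction is*
$$\sum_{\nu\ge1}(1-\rho)\rho^\nu\Pr(U_1+\dots+U_\nu>p).$$

*(c) With $pn$ independent uniform reads, the optimal fraction is $\rho\,e^{-(1-\rho)p}$.*

*(d) With any schedule, every unlearner leaves at least $\rho^{\,2+2|\sigma|/(\rho d)}$.*

Ascent is therefore optimal at step size $G$, and worse than doing nothing beyond $2G$. The value $G$ is computed from the training run, so it gives a stopping rule that needs no oracle. The remaining fraction $\rho$ is carried by chains through retained samples, and no forget-only method can remove it. Since $\rho\le n/d$, this is consistent with the success of ascent on nearly orthogonal data [6].

For one pass, the sum in (b) equals $1-(1-\rho)e^\rho$. When $\rho=1/2$, the best forget-only method leaves 50% of the gap, $n$ independent reads leave 30.3%, and one pass leaves 17.6%.

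### 5.2 Deep Networks: At Most One Epoch Can Be Saved

**Corollary 2.** *Under Assumptions 1–3, consider a network trained with $T\ge2$ full-batch steps. Suppose that $\frac1n\sum_iC_{i,t}^2\succeq\mu I$ for $1\le t<T$, with probability tending to one. Then every unlearner with a shuffled schedule of length at most $pn$ has*
$$\mathcal E\ \ge\ \eta^{2T}\Big(\frac{\mu n}{d}\Big)^{T-1}\Big(\frac1m\sum_{i\in\mathcal F}\|g_{i,0}\|^2\Big)\Pr(U_1+\dots+U_{T-1}>p)-o_P(1).$$
*Conversely, $\Psi(\sigma)=0$ for $T-1$ full passes.*

The probability is positive for every $p<T-1$, and doing nothing has error $O(1)$. So if $\mu>0$ and the initial forget gradients are of constant order, any $p<T-1$ leaves a fraction of the gap that does not vanish as $d$ grows.

The curvature condition can be checked on the training run. For an example, take standard $X$, binary labels, a fixed $\beta_0$, independent $N(0,1)$ entries in $W_0$, and small $\eta T$. Suppose each $\ell(\cdot,\beta_0,y)$ is bounded and is not constant along any direction. At $t=0$, the average approaches a mixture over labels of $\mathbb E_z(\nabla_z^2\ell)^2$, with $z$ Gaussian. A null vector would make $\ell$ affine, hence constant, along that direction. Training changes the average by only $O(\eta T)$, so the condition holds with some $\mu>0$.

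## 6 Conclusions

On high-dimensional, nearly Gaussian data, the obstacle identified in [1] applies to every bounded-memory method with a schedule fixed before the request. The influence of a forget set travels along chains of retained samples, and undoing a chain requires rereading it in order. Ascent can undo only the direct influence. To do substantially better, a method must store much more, choose its reads adaptively, or change how the model is trained.

## A Limitations

The schedule may depend on the training data through the record, but not on the request or on values read afterwards. Fully adaptive access remains open. So does the range in which $S$ and $M$ are both subquadratic but $SM\ge d^3$.

The bulk of the data is isotropic. The width, the number of training steps and the number of epochs are fixed as $d$ grows. The constant in Corollary 2 can decay rapidly with $T$.

We measure distance to the oracle of a fixed training procedure. We make no claim about distributional certificates for procedures that add noise larger than the effect of the deletion.

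## B Preliminaries

Constants in $O(\cdot)$ do not depend on $K$ or $q$. Both are fixed before $d\to\infty$. We disregard events whose probability tends to zero.

**Cited facts:** We use three standard results.

**(T)** Talagrand's inequality [20]. Any random matrix $Y$ can be coupled with a standard $Y'$ so that $\mathbb E\|Y-Y'\|_F^2\le\frac2d\mathrm{KL}(\mathrm{Law}(Y)\|\gamma)$. We also apply this conditionally.

**(G)** Gaussian concentration [21, Theorem 4.6.1 and its proof]. A standard matrix with both sides $O(d)$ has norm $O(1)$ with probability tending to one. If $\Gamma$ is such a matrix with $J'$ columns, and $D$ is a deterministic bounded diagonal matrix, then
$$\|\Gamma^\top D\Gamma-(\operatorname{tr}D/d)I\|\le O(\sqrt{J'/d})+o_P(1).$$

**(F)** Voiculescu's asymptotic freeness, in its orthogonal form [22, Section 5]. Take finitely many independent finite families of $d\times d$ matrices. Suppose their norms are bounded and each family is invariant in law under orthogonal conjugation. Consider a nonempty product in which each factor is a polynomial in one family, and adjacent factors come from different families. If every factor has normalized trace $o_P(1)$, so does the product. No limiting spectra need be assumed, since one may pass to subsequences.

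**Solving (1):** For linear models, (1) reads
$$1=\lambda G+\frac1d\sum_i\frac{GC_i}{1+GC_i}.$$
The right side vanishes at zero and has derivative at least $\lambda$. So the positive solution is unique, and it is bounded above and below. Also $\rho\le\frac1d\sum_ih_i=1-\lambda G\le\theta$ for a constant $\theta<1$.

For networks, each $C_i$ is strictly block lower triangular. Each block subdiagonal on the right of (1) depends only on earlier subdiagonals of $G$. Hence the solution is unique and has identity diagonal blocks. Its entries are fixed polynomials in averages of polynomials in the $C_i$. Each $A_i$ is strictly block lower triangular, so chains of length at least $T$ have weight zero.

**Bounds on weights:** In both cases, $G$, $G^{-1}$ and $A_i$ are bounded. So is $H^{-1}$ when $\|X\|$ is bounded, because either $H\succeq\lambda I$ or $H$ is block triangular with identity diagonal. The chains of length $\nu$ have total weight $O(\theta^\nu)$, also when $P=I$.

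The modification in Section 4.2 changes the $C_i$ by $o(d)$ in total. By the descriptions above, it changes $G$ by $o(1)$ and the $A_i$ by $o(d)$ in total. Telescoping products shows that the weights at each fixed length change by $o(1)$ in total. The geometric tail extends this to all lengths.

Only $O(d^2/K)$ pairs of indices share a group or a segment. For linear models, $\psi(\mathbf i)=\psi(\emptyset)\prod_l(h_{i_l}^2/d)$. So the chains of length $\nu$ containing such a pair weigh $O(\nu^2\theta^{\nu-2}/K)$. For networks, each chain weighs $O(d^{-\nu})$ and only $\nu<T$ matters. In both cases,
$$\sum_{\omega\text{ not separated}}\psi(\omega)=O(1/K).\tag{3}$$

**Reduction to standard data:** Let $Z$ consist of the coins, the record, the labels, the list of requests, the chosen batch and all rounded quantities. For networks, also include the rounded mixed derivatives $\mathbf 1_{i\in\mathcal B_t}\nabla_z\nabla_\beta\ell_i$ at every step. The index $j$ is independent of $(X,Z)$. The schedule, the groups, $G$ and the $A_i$ are functions of $Z$.

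Apart from coins independent of $X$, the variable $Z$ has $O(S)$ bits. Therefore
$$\mathbb E\,\mathrm{KL}(\mathrm{Law}(X\mid Z)\|\gamma)=\mathrm{KL}(\mathrm{Law}(X)\|\gamma)+I(X;Z)=O(S)=o(Jd).\tag{4}$$
By (T), there is a standard $X^\circ$, independent of $(Z,j)$, with $\mathbb E\|X-X^\circ\|_F^2=o(J)$.

Write $b=(I\otimes X^\top)e_j$, where $e_j$ is a bounded function of $Z$ supported on $\mathcal F_j$. The matrix $[e_1,\dots,e_J]$ has orthogonal columns, so its norm is bounded. Each of $v_\omega$, $v_*$ and $(I\otimes X)v_*$ has the form $\Phi(X)e_j$. The map $\Phi$ does not depend on $j$, and it is Lipschitz in Frobenius norm on sets of bounded operator norm. Thus $\sum_{j}\|(\Phi(X)-\Phi(X^\circ))e_j\|^2=o_P(J)$. For the uniform index $j$, this gives
$$\|\Phi(X)e_j-\Phi(X^\circ)e_j\|=o_P(1).\tag{5}$$
We may therefore study these vectors with $Z$ and $j$ fixed and $X$ standard. We call this the *ideal model*. Our estimates in it hold along every sequence of values of $(Z,j)$, and hence uniformly.

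## C Proof of Lemma 1

Let $\delta_i=(I\otimes x_i^\top)v_*$, so that $\sum_i\|\delta_i\|^2=O(1)$. In the ideal model, condition on the rows outside $\mathcal F$. These determine $H$, while $b$ remains centered Gaussian with covariance $O(1/d)$. So each $\delta_i$ with $i\in\mathcal R$ is centered Gaussian with covariance $O(1/d)$. The same holds for $d^{-1/2}\sum_{i\in\mathcal R}B_i\delta_i$, for any bounded matrices $B_i$ of fixed size determined by $Z$. By (2),
$$\sum_{i\in\mathcal R}\min\{m\|\delta_i\|^4,\|\delta_i\|^2\}+\sum_{i\in\mathcal F^*\setminus\mathcal F}\|\delta_i\|^2+\Big\|\frac1{\sqrt d}\sum_{i\in\mathcal R}B_i\delta_i\Big\|=o_P(1).\tag{6}$$
The map $\delta\mapsto\min\{\sqrt m\|\delta\|^2,\|\delta\|\}$ is 2-Lipschitz, so (5) transfers (6) to the true data.

Take functions $\phi_i$ whose first two derivatives are uniformly bounded, and any points $z_i$. Let $D_i$ be the rounded derivative of $\phi_i$ at $z_i$, set to zero on $\mathcal F^*$. Outside $\mathcal F^*$, the Taylor remainder for the increment $\sqrt m\,\delta_i$ is $O(\min\{m\|\delta_i\|^2,\sqrt m\|\delta_i\|\})$. Inside $\mathcal F^*$, the whole increment of $\phi_i$ is $O(\sqrt m\|\delta_i\|)$. Rounding adds $O(\sqrt m\|\delta_i\|/d)$. Hence
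$$\sum_{i\in\mathcal R}\big\|\phi_i(z_i+\sqrt m\,\delta_i)-\phi_i(z_i)-\sqrt m\,D_i\delta_i\big\|^2=o_P(m).\tag{7}$$

Below we use the unrounded $w^{\mathcal D}$, which differs from the rounded one by $O(d^{-1/2})$.

**Linear model:** Evaluate the gradient of the retain objective at $w^{\mathcal D}+\sqrt m\,v_*$. Use the stationarity of $w^{\mathcal D}$ and the identity $Hv_*=b$. What remains is $X^\top$ applied to the vector of remainders in (7), with $\phi_i=\ell'(\cdot,y_i)$, plus a rounding error $O(\sqrt m/d)$. The gradient is therefore $o_P(\sqrt m)$, and strong convexity gives the claim.

**Network:** Use the norm $(\|W\|_F^2+d\|\beta\|^2)^{1/2}$. In both runs $\beta$ stays bounded. Since $\|X\|=O(1)$ and $n=O(d)$, each retraining step is $O(1)$-Lipschitz in this norm.

Let $v_t$ be block $t$ of $v_*$, with $v_0=0$. Apply retraining step $t$ to $(W_t+\sqrt m\,v_t,\beta_t)$, and compare the result with $(W_{t+1}+\sqrt m\,v_{t+1},\beta_{t+1})$.

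- In the $W$ coordinate, block $t+1$ of $Hv_*=b$ cancels the linear terms and the forget gradients. By (7), the rest is $o_P(\sqrt m)$.
- In the $\beta$ coordinate, scaled by $\sqrt d$, the omitted forget terms contribute $O(m/\sqrt d)=o(\sqrt m)$. The linear term is $o_P(\sqrt m)$ by the last part of (6), applied to the mixed derivatives. The remainder is $o_P(\sqrt m)$ by (7) and Cauchy–Schwarz.

Induction over the $T$ steps proves the lemma. ∎

## D Proof of Lemma 2

By (5), we may work in the ideal model. For $\alpha\in\mathbb R^n$ with bounded entries, put
$$Q_a[\alpha]=\sum_{i\in I_a}\alpha_i(x_ix_i^\top-I/d).$$
Expand the $k\times k$ matrix products in $v_\omega$. Each $\mathbb R^d$-component of $v_\omega$ becomes a finite sum of *monomials*
$$Q_{a_\nu}[\alpha^\nu]\cdots Q_{a_1}[\alpha^1]\,X^\top e.\tag{8}$$
Here $\alpha^l_i$ is an entry of $-GA_i$, and $e$ is a vector of bounded norm supported on $\mathcal F$.

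The matrices of different groups are independent and orthogonally invariant. They are also independent of the forget rows. Computing the first two moments gives
$$\tfrac1d\operatorname{tr}Q_a[\alpha]=o_P(1),\qquad \tfrac1d\operatorname{tr}\big(Q_a[\alpha]Q_a[\alpha']\big)=\tfrac1d\sum_{i\in I_a}\alpha_i\alpha_i'+o_P(1).$$
By Chebyshev's inequality in the forget rows, the inner product of two monomials equals
$$\langle e,e'\rangle\,\tfrac1d\operatorname{tr}\big(Q_{a_1}[\alpha^1]\cdots Q_{a_\nu}[\alpha^\nu]\;Q_{a'_{\nu'}}[\alpha'^{\nu'}]\cdots Q_{a'_1}[\alpha'^1]\big)+o_P(1).$$

If exactly one word is empty, or if the last letters differ, (F) shows that the normalized trace is $o_P(1)$. If the last letters agree, split the product of the two middle factors into its normalized trace and a traceless part. The traceless part contributes $o_P(1)$ by (F), because both words alternate. By induction, the inner product is
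$$\mathbf 1_{\omega=\omega'}\,\langle e,e'\rangle\prod_{l=1}^\nu\Big(\frac1d\sum_{i\in I_{a_l}}\alpha^l_i\alpha'^l_i\Big)+o_P(1).$$
Summing over pairs of monomials reassembles the squared norms in $\psi(\omega)$. ∎

## E Proof of Lemma 3

Again we work in the ideal model. Let $X_a$ contain the rows of group $a$, and let $\mathbf X_a=I\otimes X_a$. Let $\mathbf C_a$ and $\mathbf A_a$ act as $C_i$ and $A_i$ on the coordinates of each $i\in I_a$. Put
$$H_a=\mathbf X_a^\top\mathbf C_a\mathbf X_a,\qquad\zeta_a=\frac1d\sum_{i\in I_a}A_i .$$
Then $Q_a=\mathbf X_a^\top\mathbf A_a\mathbf X_a-\zeta_a$, and (1) gives $H=G^{-1}+\sum_a(H_a-\zeta_a)$.

Among alternating words that do not end in $a$, let $f_a$ sum $v_\omega$ over lengths below $q$, and let $f'_a$ sum it over length $q$. Sorting words by their last letter gives
$$G^{-1}f=b-\sum_aQ_af_a,\qquad f=(I-GQ_a)f_a+f'_a\quad\text{for every }a .$$
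Therefore
$$Hf-b=\sum_aE_af_a+\sum_a(H_a-\zeta_a)f'_a,\qquad E_a=(H_a-\zeta_a)(I-GQ_a)-Q_a .$$
Since $C_i-A_i=C_iGA_i$, we can write
$$E_a=\mathbf X_a^\top\mathbf C_a\Big[\big(G\otimes(I-X_aX_a^\top)\big)\mathbf A_a\mathbf X_a+\mathbf X_aG\zeta_a\Big]+\zeta_aGQ_a.\tag{9}$$

Let $\epsilon_a=|I_a|/d$. Then $\epsilon_a=O(1/K)$, $\sum_a\epsilon_a=O(1)$ and $\|\zeta_a\|=O(\epsilon_a)$. The following bounds hold up to $o_P(1)$.

With $P=I$, appending an index to a chain multiplies its weight by $O(1/d)$. So Lemma 2 gives $\|f_a\|=O(1)$ and $\|Q_af_a\|=O(\sqrt{\epsilon_a})$. By (G), $\|I-X_aX_a^\top\|=O(\sqrt{\epsilon_a})$. For large $K$, it follows that
$$\|\mathbf A_a\mathbf X_af_a\|\le2\|(Q_a+\zeta_a)f_a\|=O(\sqrt{\epsilon_a}).$$

The bracket in (9), applied to $f_a$, thus has norm $O(\epsilon_a)$. The groups are disjoint sets of rows of $X$. So the first terms of (9) add up to a vector of norm $O(\|X\|(\sum_a\epsilon_a^2)^{1/2})=O(K^{-1/2})$. The last terms add up to $O(\sum_a\epsilon_a^{3/2})=O(K^{-1/2})$.

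Finally, Lemma 2 gives $\|f'_a\|=O(\theta^{q/2})$. Choose $q\ge K$ with $K2^K\theta^{q/2}\le K^{-1/2}$. Then $\|Hf-b\|=O(K^{-1/2})$, and $H^{-1}$ is bounded. ∎

## F Proof of Lemma 4

For $d\times J$ matrices, write $V\approx V'$ if $\|V-V'\|_F^2=o_P(J)$. Let $\mathcal C$ be a random variable that includes $Z$. We say that $V$ is *hidden from* $\mathcal C$ if, on an extension of the probability space, $V\approx\kappa\Gamma$. Here $\Gamma$ is standard and independent of $\mathcal C$, and $\kappa$ is a bounded function of $Z$. A matrix hidden from $\mathcal C$ is also hidden from any function of $\mathcal C$ that includes $Z$.

### F.1 One Step

**Lemma 5 (Hiding Step).** *Let $Y'=X_a$, and let $Y$ be a disjoint set of rows chosen by $Z$. Suppose that*
$$I(Y;Y'\mid\mathcal C)=o(Jd),\qquad\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y'\mid\mathcal C)\|\gamma)=o(d^2).$$
*Let $V$ be a function of $(\mathcal C,Y)$ that is hidden from $\mathcal C$. Then $Q_a[\alpha]V$ is hidden from $(\mathcal C,Y)$, for any $\alpha$ with bounded entries determined by $Z$.*

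*Proof.* Let $D$ be the diagonal matrix with entries $\alpha_i$ for $i\in I_a$. Write $Q(B)=B^\top DB-(\operatorname{tr}D/d)I$, so that $Q_a[\alpha]=Q(Y')$. On sets of bounded operator norm, $Q$ is bounded and is Lipschitz in Frobenius norm. Since $V\approx\kappa\Gamma$, it suffices to treat $Q(Y')\Gamma$.

*Step 1: couplings.* Resample $\Gamma$ from its law given $(\mathcal C,Y)$, using fresh randomness. This preserves the joint law of $(\mathcal C,Y,V,\Gamma)$. By (T), we can use $(\mathcal C,Y')$ and fresh randomness to generate $Y^1$, standard given $\mathcal C$, with $\mathbb E\|Y'-Y^1\|_F^2=o(d)$. Data processing gives
$$I(Y,\Gamma\,;\,Y',Y^1\mid\mathcal C)\le I(Y;Y'\mid\mathcal C)=o(Jd).$$
Both $\Gamma$ and $Y^1$ are standard given $\mathcal C$. So the expected divergence of each from $\gamma$, given $\mathcal C$ and the opposite pair, is $o(Jd)$. Two more uses of (T) give

- $\Gamma^1$, standard given $(\mathcal C,Y',Y^1)$, with $\mathbb E\|\Gamma-\Gamma^1\|_F^2=o(J)$;
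- $Y^2$, standard given $(\mathcal C,Y,\Gamma)$, with $\mathbb E\|Y^1-Y^2\|_F^2=o(J)$.

*Step 2: replacing $Y'$.* Put $\Delta=Q(Y')-Q(Y^1)$. Then $\|\Delta\|=O(1)$ and $\|\Delta\|_F^2=o_P(d)$. We have
$$Q(Y')\Gamma-Q(Y^2)\Gamma=\Delta\Gamma^1+\Delta(\Gamma-\Gamma^1)+\big(Q(Y^1)-Q(Y^2)\big)\Gamma .$$
Given $\Delta$, the first term has expected squared Frobenius norm $(J/d)\|\Delta\|_F^2=o_P(J)$. Each of the other two is a bounded operator times a matrix of squared Frobenius norm $o_P(J)$. Hence $Q(Y')\Gamma\approx Q(Y^2)\Gamma$.

*Step 3: a fresh Gaussian.* Let $\Omega=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, which has orthonormal columns. Since $J=o(d)$, (G) gives $\Gamma\approx\Omega$. Given $(\mathcal C,Y,\Gamma)$, the matrix $B=Y^2\Omega$ is standard and independent of $Y^2(I-\Omega\Omega^\top)$. Moreover,
$$Q(Y^2)\Omega=\Omega\Big(B^\top DB-\frac{\operatorname{tr}D}{d}I\Big)+(I-\Omega\Omega^\top)(Y^2)^\top DB .$$
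The first term has operator norm $o_P(1)$ by (G).

Given $(\mathcal C,Y,\Gamma,B)$, the second term has the law of $(I-\Omega\Omega^\top)\Gamma'(B^\top D^2B)^{1/2}$ with $\Gamma'$ standard. We may realize it in this form, with $\Gamma'$ independent of those variables. By (G), $\|\Omega^\top\Gamma'\|=o_P(1)$ and $\|B^\top D^2B-(\operatorname{tr}D^2/d)I\|=o_P(1)$. Thus $Q(Y')\Gamma\approx(\operatorname{tr}D^2/d)^{1/2}\,\Gamma'$. ∎

### F.2 Following a Word

Run the unlearner on all $J$ requests of the batch, with the same record and coins. Let $\Pi_{<s}$ list all $J$ memory states at the ends of the segments before segment $s$. The whole list has $KJM=o(d^2)$ bits. The states at the end of a segment are determined by $Z$, the earlier states, the rows in $\mathcal F^*$, and the groups that the segment visits.

Fix a separated word $\omega=(a_1,\dots,a_\nu)$ that is not reachable. Let $s_0=0$. Let $s_l$ be the first segment after $s_{l-1}$ that visits $a_l$, or $K+1$ if there is none. Then $s_\nu=K+1$.

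Fix a monomial (8). Normalize its vector $e$ for each of the $J$ requests; if it is zero, use any unit vector supported on that request. Let $E$ have these orthonormal vectors as columns. Put $V_0=X^\top E$ and $V_l=Q_{a_l}[\alpha^l]V_{l-1}$. Write $X_{-a}$ for all rows outside group $a$.

We claim that, for every $l\ge1$,
$$V_l\text{ is hidden from }(Z,\;X_{-a_l},\;\Pi_{<s_l}).\tag{10}$$

**Base case:** The matrix $V_0\approx(X^\circ)^\top E$ is hidden from $Z$. Apply Lemma 5 with $\mathcal C=Z$, $Y=X_{-a_1}$ and $Y'=X_{a_1}$. Both of its information bounds follow from (4), because $\gamma$ is a product measure. So $V_1$ is hidden from $(Z,X_{-a_1})$. These variables determine $\Pi_{<s_1}$, since no earlier segment visits $a_1$.

**Inductive step:** Let $Y=X_{a_l}$ and $Y'=X_{a_{l+1}}$. Let $\mathcal C_0$ consist of $Z$ and all remaining rows, and let $\mathcal C=(\mathcal C_0,\Pi_{<s_l})$. By (10), $V_l$ is hidden from $\mathcal C$. It is a function of $(\mathcal C,Y)$, because the letters of $\omega$ are distinct.

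By (4) and the chain rule,
$$I(Y;Y'\mid\mathcal C_0)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y,Y'\mid\mathcal C_0)\|\gamma)=O(S).$$
No segment visits both groups. So, given $\mathcal C_0$ and the earlier states, each new list of states $\pi$ is a function of $Y$ alone or of $Y'$ alone. Conditioning on it cannot increase the mutual information. For example, if $\pi$ is a function of $Y$, then $I(Y;Y'\mid\pi)\le I(Y,\pi;Y')=I(Y;Y')$. Therefore
$$I(Y;Y'\mid\mathcal C)=O(S)=o(Jd),\qquad\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y'\mid\mathcal C)\|\gamma)\le O(S)+KJM=o(d^2).$$

Lemma 5 shows that $V_{l+1}$ is hidden from $(Z,X_{-a_{l+1}},\Pi_{<s_l})$. No segment $s$ with $s_l\le s<s_{l+1}$ visits $a_{l+1}$. For $s=s_l$ this follows from separation, and for later $s$ from the definition of $s_{l+1}$. So these variables determine $\Pi_{<s_{l+1}}$, which proves (10).

**Conclusion:** For $l=\nu$, the variables in (10) determine all $J$ outputs. Any unit vector determined by them has an $N(0,1/d)$ inner product with column $j$ of $\Gamma$. Since $j$ is uniform, column $j$ of $V_\nu-\kappa\Gamma$ has norm $o_P(1)$. Apply this to the direction of each $\mathbb R^d$-component of $u$, and sum over the finitely many monomials. ∎

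## G Proof of Theorem 1

Take $q$ as in App. E. Chains longer than $q$ weigh $O(1/K)$ in total. By (3), so do chains whose words are not separated.

**(a)** Lemmas 2 and 3 give $\|Pv_*\|^2=\Psi_{\rm all}+O(K^{-1/2})+o_P(1)$. Apply Lemma 1 and let $K\to\infty$.

**(b)** Let $h$ be the sum of $Pv_\omega$ over separated, unreachable words of length at most $q$. These words have total weight $\Psi(\sigma)+O(1/K)$. By Lemmas 2 and 3, both $\|h\|^2$ and $\langle Pv_*,h\rangle$ equal $\Psi(\sigma)+O(K^{-1/2})+o_P(1)$.

If $\|u\|$ exceeds a large constant, then by (a) the error exceeds the bounded quantity $\Psi_{\rm all}\ge\Psi(\sigma)$. Otherwise Lemma 4 gives $\langle u,h\rangle=o_P(1)$, and so
$$\|u-Pv_*\|^2\ \ge\ 2\langle Pv_*-u,h\rangle-\|h\|^2\ \ge\ \Psi(\sigma)-O(K^{-1/2})-o_P(1).$$
Apply Lemma 1 and let $K\to\infty$.

**(c)** Say that a reachable word *finishes* at the segment $s_\nu$ given by the greedy rule of App. F.2. The empty word finishes at $0$. We claim that after segment $s$, the vector $v$ is the sum of $v_\omega$ over the alternating words that have finished by then.

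Suppose segment $s$ visits $a$, and the previous visit was in segment $s'$. By induction, $v-o_a$ sums the words that finish in $[s',s-1]$ and do not end in $a$. At a first visit, it sums all words finished so far. In both cases, appending $a$ gives exactly the alternating words that end in $a$ and finish at $s$. This proves the claim.

Reachable words have length at most $K\le q$. So $f-v$ is finally the sum over the unreachable alternating words of length at most $q$. Lemmas 1–3 give $\mathcal E\le\Psi(\sigma)+O(K^{-1/2})+o_P(1)$. Choose $K$ according to $\varepsilon$.

The record holds the rounded quantities and the list of requests. The working memory holds a constant number of vectors and $O(\log d)$ bits per sample. Each read costs $O(d)$ operations. There are only $K$ stages, each a bounded linear map, so $O(\log d)$ bits per number change the output by $o(1)$. ∎

## H Proofs of Corollaries 1 and 2

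We first record two facts about schedules.

**Waiting times:** Draw indices independently from a law whose atoms are at most $1/n'$, and embed them greedily in $\sigma$. At most $t$ distinct indices occur in the next $t$ positions. So, given the past, each waiting time is at most $t$ with probability at most $t/n'$. The waiting times therefore stochastically dominate $n'U_1,n'U_2,\dots$.

**Shuffling:** Let $\sigma$ be shuffled and fix $\nu$. A uniform relabelling sends two chains with $2\nu$ distinct entries to a pair within total variation $O(1/n)$ of two independent uniform chains. Each chain weighs $O(d^{-\nu})$. By Chebyshev's inequality, the missed weight at length $\nu$ equals the total weight at that length times the missed fraction of $[n]^\nu$, up to $o_P(1)$.

**Proof of Corollary 1.** Comparing the objective with its value at zero gives $\|w^{\mathcal D}\|^2=O(n)$. So the mean squared margin is $O(1)$. Half of the $C_i$ are then bounded below, and hence so is $\rho$. The upper bound $\rho\le\theta$ is in App. B.

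By Markov's inequality, the mean squared margin on a random $\mathcal F$ is bounded in probability. So $\psi(\emptyset)=\frac{G^2}{m}\sum_{i\in\mathcal F}g_i^2$ is bounded away from zero in probability. We may therefore divide the bounds of Theorem 1 by $\Psi_{\rm all}=\psi(\emptyset)/(1-\rho)$.

The normalized weights describe a random chain. Its length is $\nu$ with probability $(1-\rho)\rho^\nu$, and its entries are independent with probabilities $h_i^2/(\rho d)$. The optimal fraction is the probability that this chain is missed.

(a) The empty schedule misses every nonempty chain, and these have probability $\rho$. For the ascent step, $u=(\eta/G)v_\emptyset+o_P(1)$. By Lemmas 2 and 3, both $\|v_\emptyset\|^2$ and $\langle v_\emptyset,v_*\rangle$ equal $\psi(\emptyset)+o_P(1)$. Expanding $\|u-v_*\|^2$ gives the formula.

(b) In a cyclic order, the waiting times of uniform indices are independent and uniform on $[n]$. Apply the shuffling fact at each length, and use the geometric tail.

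(c) Under independent reads, with time divided by $n$, the occurrences of finitely many distinct indices converge to independent unit-rate Poisson processes. So a chain of $\nu$ distinct indices is missed with limiting probability $\Pr(\mathrm{Poi}(p)<\nu)$, and disjoint chains are asymptotically independent. By Chebyshev's inequality, the fraction is $\mathbb E\rho^{\mathrm{Poi}(p)+1}+o_P(1)=\rho e^{-(1-\rho)p}+o_P(1)$.

(d) Since $h_i<1$, the waiting-time bound applies with $n'=\rho d$. Let $\nu^*$ be the first $\nu$ with $U_1+\dots+U_\nu>|\sigma|/n'$. Wald's identity gives $\mathbb E\nu^*\le2(|\sigma|/n'+1)$. By Jensen's inequality, the chain is missed with probability at least $\mathbb E\rho^{\nu^*}\ge\rho^{\mathbb E\nu^*}$. ∎

**Proof of Corollary 2.** The diagonal blocks of $G$ are identities, and the first block subdiagonal of $A_i$ equals that of $C_i$. So, for a chain of length $T-1$,
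$$P\,GA_{i_{T-1}}\cdots GA_{i_1}Gg_{i_0}=\eta^T\,C_{i_{T-1},T-1}\cdots C_{i_1,1}\,g_{i_0,0}.$$
Sum the squared norm over $i_{T-1},\dots,i_1$ in turn, using the curvature condition each time. These chains then weigh at least
$$\eta^{2T}\Big(\frac{\mu n}{d}\Big)^{T-1}\frac1m\sum_{i\in\mathcal F}\|g_{i,0}\|^2 .$$
By the waiting-time bound with $n'=n$, the missed fraction of $[n]^{T-1}$ is at least $\Pr(U_1+\dots+U_{T-1}>p)$. The shuffling fact and Theorem 1(b) give the lower bound.

Finally, $T-1$ full passes contain every chain of length at most $T-1$, and longer chains have weight zero. ∎
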